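\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
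\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ind}{\mathbf{1}}

\title{Testable Learning of General Halfspaces by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Diakonikolas, Kane, Liu and Zarifis that general
halfspaces can be testably learned in polynomial time, under Gaussian marginals
and adversarial label noise, to error $\widetilde O(\sqrt{\opt})+\eps$. We give a
short elementary proof, with error $O(\sqrt{\opt})+\eps$. The algorithm averages
the vectors $y\x$, checks moments of degree at most four on the slabs along this
average, and picks the best threshold. It uses no localization and calls no other
learner. One further eigenvalue test improves the error to
$O(\opt\log(1/\opt))+\eps$.
\end{abstract}

\section{Introduction}

A general halfspace on $\R^d$ is a function $f(\x)=\sgn(\bv\cdot\x+t)$ with
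$\bv\in\R^d$ and $t\in\R$, where $\sgn(0)=1$. It is homogeneous if $t=0$. In
learning with adversarial label noise, the labels are arbitrary and the learner
competes with $\opt$, the least error of any halfspace. For Gaussian examples,
error $O(\opt)+\eps$ is achievable in time $\poly(d/\eps)$. This was shown in
\cite{ABL17} for homogeneous halfspaces and in \cite{DKS18} for general ones.

These guarantees rest on an assumption, Gaussianity, that cannot be checked from
polynomially many samples. Rubinfeld and Vasilyan proposed that the learner should
check as much of the assumption as it needs.

\begin{definition}[Testable Learning \cite{RV23}]
A tester-learner receives i.i.d.\ samples from an arbitrary distribution $D$ on
$\R^d\times\{\pm1\}$. It either rejects, or accepts and outputs a hypothesis $h$.
Write $\err_D(h)=\pr_{(\x,y)\sim D}[h(\x)\ne y]$, and let $\opt$ be the infimum of
$\err_D$ over a class $\mathcal C$. The tester-learner learns $\mathcal C$ with
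respect to $\normal(\mathbf 0,\bI)$, with error $F(\opt)+\eps$ and failure
probability $\tau$, if the following hold.
\begin{itemize}
\item (Completeness) If the $\x$-marginal of $D$ is $\normal(\mathbf 0,\bI)$, it
rejects with probability at most $\tau$.
\item (Soundness) For every $D$, the event that it accepts and
$\err_D(h)>F(\opt)+\eps$ has probability at most $\tau$.
\end{itemize}
\end{definition}

For halfspaces, error $\opt+\eps$ is achievable in this model in time
$d^{\poly(1/\eps)}$ \cite{RV23,GKK23}. For homogeneous halfspaces, error
$O(\opt)+\eps$ is achievable in time $\poly(d/\eps)$
\cite{DKKLZ23,GKSV23a,GKSV23b}. Diakonikolas, Kane, Liu and Zarifis \cite{DKLZ24}
gave the first fully polynomial tester-learner for general halfspaces, with error
$\widetilde O(\sqrt{\opt})+\eps$. Their proof, the only one we know of, is a
reduction in several stages to the algorithm of \cite{DKKLZ23}. This suggests a
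question.
\begin{center}
\emph{Can general halfspaces be testably learned directly, without the
homogeneous case?}
\end{center}
They can, and the classical averaging algorithm suffices.

\begin{theorem}[Testable Learning of General Halfspaces]\label{thm:main}
For all $\eps,\tau\in(0,1)$, general halfspaces on $\R^d$ have a tester-learner
with respect to $\normal(\mathbf 0,\bI)$ with error $O(\sqrt{\opt})+\eps$ and
failure probability $\tau$. It uses $N=\poly(d,1/\eps)\log(2/\tau)$ samples and
$\poly(N)$ time, and its hypothesis is a halfspace.
\end{theorem}

This is the main theorem of \cite{DKLZ24}, with the logarithmic factors removed
from the error. The whole proof is in Section~\ref{sec:main}, and it uses nothing
deeper than uniform convergence for VC classes. A short addition, which is not
needed for Theorem~\ref{thm:main}, comes within a logarithm of the bound
$O(\opt)+\eps$ that \cite{DKLZ24} pose as a goal.

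\begin{theorem}[Nearly Linear Error]\label{thm:linear}
Theorem~\ref{thm:main} also holds with error $O(\opt\log(1/\opt))+\eps$.
\end{theorem}

\subsection{A natural attempt and why it works}

The averaging algorithm \cite{Ser99,KKMS08} takes the Chow vector $\E[y\x]$ as its
normal vector. An obstacle to using it here is described in
\cite[Section~1.1]{DKLZ24}. Under the Gaussian, the Chow vector of
$\sgn(\bv\cdot\x+t)$, for a unit vector $\bv$, is $\sqrt{2/\pi}\,e^{-t^2/2}\bv$.
This can be as short as $\poly(\eps)$, and the known way to certify its direction,
by matching moments on all of $\R^d$, then needs degree $\poly(1/\eps)$.

The proof in \cite{DKLZ24} therefore takes another route. It finds a list of
points, one of which is near the optimal hyperplane, and recenters the data at each
point by rejection sampling. It extends the analysis of the iterative algorithm of
\cite{DKKLZ23} to small thresholds. It then tracks the error in the normal vector
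through the change of coordinates, and uses a further test to convert parameter
distance into classification error.

We avoid the obstacle by never estimating an angle or a threshold. The Chow vector
is used only through one exact property: the labels have zero correlation with
every direction orthogonal to it. This holds however short the vector is.

\subsection{Overview of Techniques}

\noindent\textbf{Deleting the Orthogonal Part.}
Let $\bw$ be the direction of the empirical Chow vector. Write a competing
halfspace as $f=\sgn(r+s)$, where $r$ is an affine function of $\bw\cdot\x$ and
$s=\bu\cdot\x$ for a unit vector $\bu\perp\bw$. We compare $f$ with $g=\sgn(r)$.
Wherever they differ, $s$ has the sign of $f$, so
\[
2\E\big[|s|\,\ind\{f\ne g\}\big]=\E[(f-y)s]+\E[ys]-\E[gs].
\]
The first term on the right is $O(\sqrt{\err(f)})$ by Cauchy--Schwarz. The second
is zero. The third can be tested, since $g$ depends only on $\bw\cdot\x$. Hence few
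disagreements have $|s|>1/2$. All other disagreements lie in the slab $|r|\le1/2$.
Four moments of $s$ certify that a constant fraction of this slab consists of
disagreements with $|s|>1/2$, so the slab has small mass too.

\smallskip
\noindent\textbf{Relation to Earlier Techniques.}
Multiplying the difference of two classifiers by a linear function of the same sign
is the idea behind Chow's theorem \cite{Chow61} and its robust versions
\cite{DDFS14,DKS18}. The arguments closest to ours are the analyses of stationary
points of a smoothed loss for homogeneous halfspaces
\cite{DKTZ20,GKSV23a,GKSV23b}. These weigh the disagreement region against the
noise in a direction orthogonal to the candidate, and the latter two certify
anti-concentration in a band from low-degree moments. Moment tests on slabs also
appear in \cite{DKKLZ23,DKLZ24}. They are combined with polynomial bounds on
indicators in \cite{GKSV25,DIKL26} to handle Massart noise, and our test is a
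degree-four variant of the orthogonal moment test of \cite{DIKL26}. Averaging over
the minority label followed by a threshold search is studied in \cite{MMV26}, for
margin-dependent noise and without a tester. Our contribution is to apply these
tools to the pair $f,g$ above and to bound their disagreement directly. The size of
the threshold then plays no role.

\subsection{Preliminaries}

We identify a sample $S$ with the uniform distribution on it, and write $\E_S$,
$\pr_S$ and $\err_S$ accordingly. Let $\bw$ be a unit vector. A \emph{slab along
$\bw$} is a set $\{\x:\bw\cdot\x\in J\}$, where $J$ is any interval, possibly empty
or unbounded. In particular, $\R^d$ is a slab. A \emph{halfspace along $\bw$} is a
function $\sgn(a\,\bw\cdot\x+t)$ with $a,t\in\R$; this includes the constants. We
write $\ind_A$ for the indicator of $A$, and $(m_1,m_2,m_3,m_4)=(0,1,0,3)$ for the
first four moments of $\normal(0,1)$.

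The norm $\|\cdot\|$ of a tensor is the Euclidean norm of its entries. Recall that
$\langle\x^{\otimes k},\bu^{\otimes k}\rangle=(\bu\cdot\x)^k$. If $\bP$ is an
orthogonal projection, then so is $\bP^{\otimes k}$, which maps $\x^{\otimes k}$ to
$(\bP\x)^{\otimes k}$.

We use the VC inequality in the following form; see \cite[Chapters~2--4]{DL01} for
the standard tools in its proof.

\begin{fact}[Uniform Convergence]\label{fact:vc}
Let $S$ consist of $n\ge2$ i.i.d.\ samples from $D$, and let $\phi(\x,y)$ be a
real function with $\E_D[\phi^2]=O(1)$. Then
\[
\E\Big[\sup_A\big|\E_S[\ind_A\phi]-\E_D[\ind_A\phi]\big|\Big]
=O\Big(\sqrt{d\log(n)/n}\Big),
\]
where $A$ ranges over all slabs in all directions.
\end{fact}

\begin{proof}
On a finite set, a slab is an intersection of two halfspaces. By Sauer's lemma,
slabs therefore cut out at most $K=(n+1)^{2d+2}$ subsets of $S$. Put
$\phi_i=\phi(\x_i,y_i)$. Symmetrization bounds the left side by
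$\frac2n\E\sup_A|\sum_i\sigma_i\ind_A(\x_i)\phi_i|$, where the $\sigma_i$ are
independent uniform signs. Given $S$, the maximal inequality for sub-Gaussian
variables bounds the expected supremum by $(2\ln(2K)\sum_i\phi_i^2)^{1/2}$. Now
average over $S$ and apply Jensen's inequality.
\end{proof}

\section{Testable Learning to Error
\texorpdfstring{$O(\sqrt{\opt})$}{O(sqrt(opt))} by Averaging}\label{sec:main}

The proof of Theorem~\ref{thm:main} is built on the following notion.

\begin{definition}[Good Direction]\label{def:good}
Let $\delta\in(0,1)$. A unit vector $\bw$ is \emph{$\delta$-good} for a sample $S$
if every unit vector $\bu\perp\bw$ satisfies
\begin{enumerate}
\item[(i)] $\E_S[y\,(\bu\cdot\x)]=0$, and
\item[(ii)] $\big|\E_S[\ind_A\,((\bu\cdot\x)^k-m_k)]\big|\le\delta$ for every slab
$A$ along $\bw$ and $k=1,2,3,4$.
\end{enumerate}
\end{definition}

Section~\ref{sec:good} shows that a good direction carries an accurate halfspace.
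Section~\ref{sec:find} finds and certifies such a direction, and
Section~\ref{sec:together} concludes.

\subsection{Good Directions and their Properties}\label{sec:good}

\begin{proposition}\label{prop:good}
Let $\bw$ be $\delta$-good for $S$. For every halfspace $f$ there is a halfspace
$g$ along $\bw$ with
\[
\err_S(g)\le241\sqrt{\err_S(f)}+180\delta .
\]
\end{proposition}

\begin{proof}
All probabilities and expectations are over $S$. If the normal vector of $f$ is a
multiple of $\bw$, take $g=f$. Otherwise, rescale the affine function defining $f$
so that the component of its normal vector orthogonal to $\bw$ is a unit vector
$\bu$. Then
\[
f=\sgn(r+s),\qquad\text{where } r=a\,\bw\cdot\x+t \text{ and } s=\bu\cdot\x .
\]
Define
\[
g=\sgn(r),\qquad \Delta=\{f\ne g\},\qquad \Delta^+=\Delta\cap\{|s|>1/2\}.
\]
At a point of $\Delta$, either $r<0\le r+s$ or $r+s<0\le r$. Hence
\begin{equation}\label{eq:sign}
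fs=|s|\ge|r|\quad\text{on }\Delta .
\end{equation}

\smallskip
\noindent\textbf{Step 1: $\Delta^+$ is small.}
By \eqref{eq:sign}, $(f-g)s=2|s|\ind_\Delta$. By (i), $\E[ys]=0$. By (ii) for the
two slabs $\{g=1\}$ and $\{g=-1\}$, we have $|\E[gs]|\le2\delta$. By (ii) for
$\R^d$, we have $\E[s^2]\le2$. Since $\E[(f-y)^2]=4\err_S(f)$, Cauchy--Schwarz
gives
\begin{equation}\label{eq:step1}
\pr[\Delta^+]\le\E[(f-g)s]=\E[(f-y)s]-\E[gs]\le3\sqrt{\err_S(f)}+2\delta .
\end{equation}

\smallskip
\noindent\textbf{Step 2: $\Delta$ is not much larger than $\Delta^+$.}
Consider the polynomial
\[
q(z)=(2z-1)(4-z)(z+1)^2=-2z^4+5z^3+12z^2+z-4 .
\]
It is nonpositive outside $(1/2,4)$ and at most $\frac{49}{8}\cdot25<160$ inside.
So $q(z)\le160\cdot\ind\{z>1/2\}$. Its mean under $\normal(0,1)$ is $-6+12-4=2$,
and the absolute values of its nonconstant coefficients sum to $20$. By (ii), for
every slab $A$ along $\bw$ and either choice of sign,
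\begin{equation}\label{eq:quartic}
2\pr[A]-20\delta\le\E[\ind_A\,q(\pm s)]\le160\pr\big[A\cap\{\pm s>1/2\}\big].
\end{equation}
Take the disjoint slabs $A_1=\{-1/2\le r<0\}$ and $A_2=\{0\le r\le1/2\}$. The
points of $A_1$ with $s>1/2$ lie in $\Delta^+$, as do the points of $A_2$ with
$-s>1/2$. Thus \eqref{eq:quartic} gives
$\pr[A_j]\le80\pr[\Delta^+\cap A_j]+10\delta$ for $j=1,2$. Outside $A_1\cup A_2$ we
have $|r|>1/2$, so there $\Delta$ and $\Delta^+$ coincide by \eqref{eq:sign}.
Adding the three parts,
\begin{equation}\label{eq:step2}
\pr[\Delta]\le80\pr[\Delta^+]+20\delta .
\end{equation}

Finally, $\err_S(g)\le\err_S(f)+\pr[\Delta]$. The claim follows from
\eqref{eq:step1}, \eqref{eq:step2} and $\err_S(f)\le\sqrt{\err_S(f)}$.
\end{proof}

\subsection{Finding a Good Direction}\label{sec:find}

Define the centered moment tensors
$\bT_k(\x)=\x^{\otimes k}-\E_{\bz\sim\normal(\mathbf 0,\bI)}[\bz^{\otimes k}]$.

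\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Input:} A sample $S$ of $n$ labeled points and a tolerance
$\delta\in(0,1)$.\\
\textbf{Output:} Reject, or a halfspace.
\begin{enumerate}
\item Let $\bw$ be the unit vector in the direction of $\E_S[y\x]$, or any unit
vector if $\E_S[y\x]=\mathbf 0$. Let $\bP=\bI-\bw\bw^\top$.
\item Reject unless $\big\|\bP^{\otimes k}\E_S[\ind_A\bT_k]\big\|\le\delta$ for
every slab $A$ along $\bw$ and $k=1,2,3,4$.
\item Return a halfspace along $\bw$ with the least error on $S$.
\end{enumerate}}}

\smallskip
Algorithm 1: Average-and-Test
\end{center}

Sort $S$ by $\bw\cdot\x$, keeping ties together. A slab along $\bw$ selects one of
$O(n^2)$ contiguous blocks, and a halfspace along $\bw$ selects a prefix or a
suffix. The tensors have at most $d^4$ entries. So Algorithm~1 runs in time
$\poly(n,d)$.

\begin{lemma}[Guarantees of the Test]\label{lem:test}
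If Algorithm~1 accepts, then $\bw$ is $\delta$-good for $S$. If $S$ is an i.i.d.\
sample from a distribution $D$ with $\x$-marginal $\normal(\mathbf 0,\bI)$, and
$n$ is at least a suitable polynomial in $d/\delta$, then Algorithm~1 accepts with
probability at least $0.99$.
\end{lemma}

\begin{proof}
Condition (i) holds by the choice of $\bw$. For (ii), take the inner product of the
tensor in Line~2 with the unit tensor $\bu^{\otimes k}$, and use $\bP\bu=\bu$.

Now let the marginal be Gaussian. For any fixed unit vector $\bw$, the tensor
$\bP^{\otimes k}\bT_k(\x)$ has mean zero and is a function of $\bP\x$, which is
independent of $\bw\cdot\x$. Hence $\bP^{\otimes k}\E_D[\ind_A\bT_k]=0$ for every
slab $A$ along $\bw$. This identity holds for all $\bw$, and so for the one computed
from $S$. Projections do not increase norms, so each quantity tested in Line~2 is at
most
\[
\big\|\E_S[\ind_A\bT_k]-\E_D[\ind_A\bT_k]\big\|
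\le\sum_\phi\sup_{A'}\big|\E_S[\ind_{A'}\phi]-\E_D[\ind_{A'}\phi]\big| .
\]
Here $A'$ ranges over all slabs, and $\phi$ over the at most $4d^4$ entries of
$\bT_1,\dots,\bT_4$, each of which has second moment $O(1)$. The right side does not
depend on $\bw$, $A$ or $k$. By Fact~\ref{fact:vc}, its expectation is
$O(d^4\sqrt{d\log(n)/n})$, which is at most $\delta/100$ for $n$ as stated. Markov's
inequality finishes the proof.
\end{proof}

\subsection{Putting things together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\eps/500$, and let $n$ be a sufficiently large polynomial in
$d/\delta$. Call $S$ \emph{representative} if $|\err_S(f)-\err_D(f)|\le\delta^2$
for every halfspace $f$. We have
$2\err(f)=1-\E[\ind\{f=1\}y]+\E[\ind\{f=-1\}y]$ under both $S$ and $D$. So
Fact~\ref{fact:vc} with $\phi=y$ and Markov's inequality show that, for every $D$,
a sample of size $n$ is representative with probability at least $0.99$. If
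Algorithm~1 accepts a representative sample, then by Lemma~\ref{lem:test} and
Proposition~\ref{prop:good} its output $h$ satisfies
\begin{equation}\label{eq:final}
\err_D(h)\le241\sqrt{\opt+\delta^2}+180\delta+\delta^2
\le241\sqrt{\opt}+422\delta .
\end{equation}

It remains to amplify the success probability, which we do by the usual
repetition. Run Algorithm~1 on $R=O(\log(2/\tau))$ independent samples, and reject
unless more than half of the runs accept. Otherwise, estimate the errors of the
returned halfspaces on $O(\log(2R/\tau)/\delta^2)$ fresh examples, and output the
one with the smallest estimate.

Completeness follows from Lemma~\ref{lem:test} and Hoeffding's inequality. For
soundness, Hoeffding's inequality shows that, with probability at least $1-\tau$,
more than half of the samples are representative and all estimates are accurate to
within $\delta$. If this happens and we accept, then some accepting run had a
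representative sample. By \eqref{eq:final}, the final output has error at most
$241\sqrt{\opt}+424\delta\le241\sqrt{\opt}+\eps$. In total we use
$N=\poly(d,1/\eps)\log(2/\tau)$ examples and $\poly(N)$ time.
\end{proof}

\section{Additional Remarks Regarding
\texorpdfstring{Theorem~\ref{thm:main}}{the Main Theorem}}

\begin{remark}
The distribution of $\bw\cdot\x$ is never tested, and
Proposition~\ref{prop:good} is a deterministic statement about an arbitrary sample.
Gaussianity enters only in the completeness part of Lemma~\ref{lem:test}. That part
uses the independence of $\bw\cdot\x$ and $\bP\x$, so the proof does not extend as
it stands to log-concave marginals.
\end{remark}

\begin{remark}
The square root comes from the single use of Cauchy--Schwarz in \eqref{eq:step1},
which involves the second moment of $s$ over the whole sample. In fact only the
points misclassified by $g$ matter, and the algorithm can test the second moment on
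those points directly. This gives Theorem~\ref{thm:linear}; see
Appendix~\ref{app:linear}. We do not obtain $O(\opt)+\eps$. The remaining logarithm
arises because a set of Gaussian measure $\eta$ can contribute
$\Theta(\eta\log(1/\eta))$ to a second moment.
\end{remark}

\appendix

\section{Proof of the Nearly Linear Bound
(\texorpdfstring{Theorem~\ref{thm:linear}}{Theorem 1.3})}\label{app:linear}

Let $\psi(\eta)=\eta\ln(e/\eta)$, with $\psi(0)=0$. On $[0,1]$ this function is
increasing and concave, hence subadditive. Assume $\delta\le1/2$. We insert one more
test after Line~2 of Algorithm~1:
\begin{quote}
For every halfspace $g$ along $\bw$, put $\eta=\max\{\err_S(g),\delta\}$ and reject
unless
\begin{equation}\label{eq:spectral}
\E_S\big[\ind\{g\ne y\}\,(\bP\x)(\bP\x)^\top\big]\preceq4\psi(\eta)\,\bI .
\end{equation}
\end{quote}
This takes $O(n)$ eigenvalue computations. Spectral tests on the misclassified
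points were used earlier in \cite{GKSV25}.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\textbf{Completeness.}
Let the marginal be Gaussian and let $n$ be a large enough polynomial in
$d/\delta$. By Lemma~\ref{lem:test} and Fact~\ref{fact:vc} with $\phi=1$, with
probability at least $0.98$ the test in Line~2 passes and the empirical mass of
every slab is within $\delta^2$ of its Gaussian mass. Assume both. Fix $g$ and a
unit vector $\bu\perp\bw$, and put $s=\bu\cdot\x$ and $L=4\ln(1/\eta)$. Then
$\E_S[s^4]\le4$, and since $\{s^2\le L\}$ is a slab,
\[
\pr_S[s^2>L]\le2e^{-L/2}+\delta^2\le3\eta^2 .
\]
By Cauchy--Schwarz,
\[
\E_S[\ind\{g\ne y\}s^2]\le L\eta+\E_S[\ind\{s^2>L\}s^2]
\le L\eta+\sqrt{12}\,\eta\le4\psi(\eta).
\]
This holds for all such $g$ and $\bu$, so the test \eqref{eq:spectral} passes.

\smallskip
\noindent\textbf{Soundness.}
Suppose both tests pass. Let $f$ be a halfspace of least error on $S$, and put
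$\beta=\err_S(f)$. We claim that some halfspace $g$ along $\bw$ has
$\err_S(g)=O(\psi(\beta)+\delta)$. This is clear if $f$ is along $\bw$. Otherwise,
define $s$, $g$, $\Delta$ and $\Delta^+$ as in the proof of
Proposition~\ref{prop:good}, and let
\[
B=\{f\ne y\},\qquad M=\{g\ne y\},\qquad \eta=\max\{\err_S(g),\delta\}.
\]
As in Step~1, $\E_S[ys]=0$ and $|\E_S[gs]|\le2\delta$. Since $y-g=2y\ind_M$, we get
$\E_S[\ind_M\,ys]\le\delta$. On the set $M\setminus B=\Delta\setminus B$ we have
$ys=fs=|s|$ by \eqref{eq:sign}. Therefore, by Cauchy--Schwarz and
\eqref{eq:spectral},
\[
\tfrac12\pr_S[\Delta^+\setminus B]\le\E_S\big[\ind_{M\setminus B}\,ys\big]
\le\delta+\E_S\big[\ind_B\ind_M|s|\big]\le\delta+2\sqrt{\beta\,\psi(\eta)} .
\]
Thus $\pr_S[\Delta^+]\le\beta+2\delta+4\sqrt{\beta\,\psi(\eta)}$. Together with
\eqref{eq:step2} and $\err_S(g)\le\beta+\pr_S[\Delta]$, this yields
\[
\eta\le81\beta+180\delta+320\sqrt{\eta\cdot\beta\ln(e/\eta)}
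\le\eta/2+O\big(\beta\ln(e/\eta)+\delta\big),
\]
where the last step is the AM--GM inequality. If $\eta\le\beta$, the claim is
immediate. Otherwise $\beta\ln(e/\eta)\le\psi(\beta)$, and the claim follows.

If $S$ is also representative, then $\beta\le\opt+\delta^2\le1$, because
$\opt\le1/2$. Hence $\psi(\beta)\le\psi(\opt)+\psi(\delta^2)=\psi(\opt)+O(\delta)$,
and the output $h$ satisfies
\[
\err_D(h)=O\big(\opt\log(1/\opt)+\delta\big).
\]
Take $\delta$ to be a small constant multiple of $\eps$, and amplify as in
Section~\ref{sec:together}.
\end{proof}

\end{document}
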